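# One Shuffle Suffices: Oldest-First Device Scheduling Is Optimal up to a Subpolynomial Factor for Smooth Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning (FL) servers that cache gradients often schedule devices by age of information (AoI). Minimizing AoI repeats one order forever, whereas the fastest known finite-sum methods draw fresh random devices at every step. We show that this fresh randomness is almost unnecessary. Consider $K$ convex $L$-smooth local losses whose average is $\mu$-strongly convex, with $\kappa=L/\mu$ and exact partial gradients. Suppose that the losses are assigned to devices by one uniform permutation, independently of the schedule. If at most $C$ devices are partway through uploading a gradient at any time, then $(1+\sqrt{\kappa/K}+C\sqrt\kappa/K)\log(1/\varepsilon)$ passes over the devices suffice for accuracy $\varepsilon$, up to a factor subpolynomial in $K$, $\kappa$, $\log(1/\varepsilon)$ and the dimension. In particular, a cyclic order shuffled once attains the optimal finite-sum complexity $K+\sqrt{K\kappa}$ up to such factors. To our knowledge, the best previous bound for such an order and $\kappa\ge K$ was $K\sqrt\kappa$. Lower bounds in polynomial dimension show that oldest-first device scheduling is optimal in the same sense when all devices are reachable. They also show that two partial-upload schedules with identical minimal AoI can differ in learning time by a factor of nearly $\sqrt K$. The results are asymptotic, and the constants are large.**

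***Index Terms*—Age of information, device scheduling, federated learning, oracle complexity, single shuffle, variance reduction**

## I. Introduction

A wireless FL server hears from few devices per round, and a weak device may report on only part of the model. Chen, Yi, Shin and Nallanathan [1] respond by caching the latest gradient of each device on each model region. They bound the loss by the squared ages of the cached entries and refresh the oldest entries first. Age serves as a substitute for their real objective, which is the final loss. This leaves two questions.

1) *The price of freshness.* When all devices are reachable and upload whole gradients, oldest-first scheduling is round-robin. With a fixed order and ill-conditioned losses, known guarantees need about $K\sqrt\kappa$ gradients. Independent sampling produces larger ages, yet needs only $K+\sqrt{K\kappa}$. Must a network that minimizes age lose a factor $\sqrt K$?

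2) *The sufficiency of age.* Do the ages determine how fast the best aggregation rule can learn?

We answer both questions negatively for smooth convex local losses with a strongly convex average.

### A. Related Works

Gradient tables underlie SAG [2], SAGA [3] and the federated method MIFA [4]. With independent sampling, accelerated variance reduction uses $O((K+\sqrt{K\kappa})\log(1/\varepsilon))$ gradients [5], [6]. This is essentially optimal, while deterministic methods need $\Omega(K\sqrt\kappa)$ [7].

For a repeated order, incremental aggregated gradients need $O(K\kappa\log(1/\varepsilon))$ gradients [8]. The analyses of shuffled variance reduction in [9], [10] also require at least order $\kappa$ passes. A recent unified analysis of random and cyclic gradient tables is [11]. The closest result is Shamir's [12]. He shows that one shuffle suffices for SVRG on regularized least squares when $\kappa$ is small enough for all stochastic steps to fit into one pass. For general convex losses with $\kappa\ge K$, we know of no single-shuffle bound that improves on Nesterov's method with one full gradient per pass. Work on unequal device speeds [13], [14] treats worst-case assignments of losses to devices.

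We borrow four tools. The outer loop is an accelerated proximal point method, as in Catalyst [15]. The inner loop uses SAGA-type control variates [3] and a minibatch analysis related to [16]. The lower bounds use hidden chains as in [7]. Finally, Jin, Karmarkar, Sidford and Wang [17] showed that adding slight noise to a highly accurate subproblem solution allows the samples that produced it to be reused. We use that idea to reuse the permutation.

### B. Motivations and Contributions

After one pass, the model depends on the order, so the second pass is no longer a random sample. Such dependence can cause severe overfitting even for convex losses [18]. The noise argument of [17] would remove it if the subproblem were already solved to high accuracy. However, standard solvers reach high accuracy only after several passes. Our contributions are as follows.

- We break this circle with a recursion that we call *scrubbing*. Its output is only moderately close to the subproblem's solution, but it is extremely close to a point that does not depend on the order. With $O(2^J)$ passes, the relative dependence on the order falls to $2^{-J^2}$.
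- We obtain an accelerated guarantee for every schedule that is independent of a uniformly random data placement (Theorem 1). The server needs no future channel information, and a device evaluates one partial gradient per visit.
- We prove lower bounds for all randomized algorithms (Theorem 2). Up to subpolynomial factors, they match Theorem 1 for oldest-first scheduling of reachable devices with any number of resource blocks (RBs). With at most $\sqrt K$ RBs, they also match it for unequal upload sizes.
- We exhibit schedules with the same bandwidth and the same minimal ages whose optimal learning times differ by nearly $\sqrt K$.

### C. Organization

Section II describes the model and the algorithm. Section III analyzes convergence. Section IV gives the lower bounds and the consequences for scheduling. Section V concludes. Longer proofs are in the Appendix.

## II. System Model and Learning Mechanism

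The server minimizes $F=\frac1K\sum_{j=1}^K F_j$ over $\mathbb R^d$. Device $k$ holds the loss $f_k=F_{\pi(k)}$, where the permutation $\pi$ is the *placement*. The coordinates are partitioned into $I$ regions.

### A. Schedules, Sweeps and Frames

A *schedule* assigns to each device, in each round, a possibly empty set of regions. The server sends a point to each scheduled device, which returns the gradient of its loss at that point on the assigned regions.

Uploads are exact. We model neither minibatch noise nor the bias caused by setting pruned weights to zero. Thus "pruning" here restricts which gradient regions are computed and sent.

A *sweep* of a device opens in the first round in which the device is scheduled after its previous sweep has closed. It closes once the regions assigned since the opening cover the model. By keeping the point fixed during a sweep, the server obtains one full local gradient.

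The schedule has *concurrency* at most $C$, where $1\le C\le K$, if at most $C$ sweeps are open in any round. A sweep counts as open in both its first and its last round.

We divide time into consecutive *frames*. A frame ends as soon as every device has opened and closed a sweep inside it, so a frame is one pass over the devices. We use only the first sweep that each device opens in a frame. The server can identify sweeps and frames causally.

### B. Problem Formulation

**Assumption 1.** Each $F_j$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex with minimizer $w^*$. The server knows $L$, $\mu$, $C$, a point $w_0$ and a bound $D\ge\|w_0-w^*\|$.

**Assumption 2.** The placement $\pi$ is uniformly distributed and independent of the schedule.

The losses may be arbitrarily dissimilar. Assumption 2 says only that a device's radio conditions carry no information about which dataset it holds. It is compatible with any scheduler driven by ages, channels and capabilities, such as that of [1]. If the devices are interchangeable, the server can enforce it by labelling them at random once.

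We condition on the schedule throughout, and the server's coins are independent of everything else. Given $\varepsilon,\delta\in(0,1/2]$, the goal is to output $w$ with $\|w-w^*\|\le\varepsilon D$ with probability at least $1-\delta$.

### C. Federated Learning with Scrubbing

Set
$$S=\Big\lceil\log_2\frac2{\varepsilon\delta}\Big\rceil,\qquad \Lambda=\frac{dK\kappa S}{\delta},\qquad J=\Big\lceil\sqrt{24+3\log_2\Lambda}\Big\rceil,\qquad \theta=2^{-J-4},$$
$$\rho=\min\{\sqrt K,\,K/C\},\qquad n=\lfloor2^{-2J-9}\rho\rfloor .$$
If $n<14/\theta$, the server runs Nesterov's method [19] with one full gradient per frame. Otherwise, set
$$b=\frac{16n}{\theta^2},\qquad g=n(b+C),\qquad \lambda=\frac{192L}{\theta^2n^2}.$$
Then $2^Jnb\le K/32$ and $2^JnC\le K/32$, so
$$2^Jg\le K/16,\qquad n^2\le K,\qquad \lambda\le L. \tag{1}$$

A *state* $s=(x,\alpha)$ consists of a point $x$ and a table $\alpha=(\alpha_k)$ of cached gradients. Write $s(x)=(x,(\nabla f_k(x))_k)$. For vectors $(v_k)$ and a set $P$ of devices, write $\bar v_P=|P|^{-1}\sum_{k\in P}v_k$. The *subproblem* $(P,h)$ is to minimize
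$$\Phi_{P,h}(x)=\frac1{|P|}\sum_{k\in P}f_k(x)+\langle h,x\rangle+\frac\lambda2\|x\|^2 .$$
If its minimizer is $x^*$, put $s^*(P,h)=s(x^*)$. A *group* is a set of $g$ devices.

**Algorithm 1: $\mathrm{Pass}(P,h,s)$, with one group $G\subset P$.**

1. Let $s=(x_0,\alpha)$, $z_0=x_0$, $a_t=t/(8L)$ and $A_t=a_1+\dots+a_t$.
2. During one frame, for $t=1,\dots,n$, collect a batch $B_t\subset G$ of $b$ gradients at $y_t$ and compute
$$y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad g_t=\frac1b\sum_{k\in B_t}\big(\nabla f_k(y_t)-\alpha_k\big)+\bar\alpha_P+h+\lambda y_t,$$
$$z_t=z_{t-1}-a_tg_t,\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t}.$$
3. Use a second frame to compute $s(x_n)$, and return it.

The batches are formed as follows. Each device of $G$ receives the point $y_t$ that is current when its sweep opens. The first $b$ such sweeps to close form $B_t$, with ties broken by device index. The point $y_{t+1}$ becomes current in the next round, and the other sweeps carrying $y_t$ are discarded.

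All discarded sweeps are open in the round that completes $B_t$. Hence a step consumes at most $b+C$ devices, and all $n$ steps finish within the frame. The batches depend only on $G$ and the schedule.

**Algorithm 2: $\mathrm{Scrub}_j(P,h,s)$, with $2^j$ disjoint groups in $P$.**

1. If $j=0$, return $\mathrm{Pass}(P,h,s)$.
2. Let $P'$ be $P$ without the first $2^{j-1}$ groups. Using the table $\alpha$ of the *input* state $s$, put $h'=h+\bar\alpha_P-\bar\alpha_{P'}$.
3. Compute $\hat s=\mathrm{Scrub}_{j-1}(P,h,s)$ with the first $2^{j-1}$ groups.
4. Return $\mathrm{Scrub}_{j-1}(P',h',\hat s)$ with the other groups.

Step 2 is the essential one. The devices whose order influences $\hat s$ are removed from the second subproblem. They are accounted for by gradients cached *before* that order was used.

Let $\chi=\sqrt{1+L/\lambda}$, $N=\lceil8\sqrt{1+\lambda/\mu}\rceil$ and $Q=\lceil\log_2(4N^3\chi)\rceil$.

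**Algorithm 3: Main loop.** Start from $w_0$. For each stage $\sigma=0,\dots,S-1$:

1. Put $D_\sigma=2^{-\sigma}D$ and $\nu=D_\sigma/(8N^2\chi\sqrt d)$. Let $u_0=c_0$ be the current model.
2. For $i=1,\dots,N$:
   - Put $h=-\lambda c_{i-1}$, and use one frame to set $s=s(c_{i-1})$.
   - Repeat the following *cycle* $Q$ times. Draw $2^J$ disjoint groups uniformly at random, and let $U$ be their union. Let $\hat x$ be the point returned by $\mathrm{Scrub}_J([K],h,s)$. Draw $x^+\sim\mathcal N(\hat x,\nu^2\mathrm{Id})$. Replace the point of $s$ by $x^+$, and use one frame to replace $\alpha_k$ by $\nabla f_k(x^+)$ for $k\notin U$. The entries in $U$ keep their values from before the cycle.
   - Let $u_i$ be the point of $s$, and put $c_i=u_i+\frac{i-1}{i+2}(u_i-u_{i-1})$.
3. Make $u_N$ the current model.

The server's coins decide which uploads are used. They never change the schedule.

## III. Convergence Analysis

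In the analysis, we name each device by the loss that it holds. The functions $f_k$ are then fixed, and the randomness lies in which losses occupy which places in the groups and batches. Define the seminorm
$$\|(x,\alpha)\|_P^2=\lambda\|x\|^2+\frac1{LK}\sum_{k\in P}\|\alpha_k\|^2,$$
which can only decrease when $P$ shrinks. For a random variable $X$, write $[X]_2=(\mathbb EX^2)^{1/2}$. Assumption 1 and (1) are in force in the three lemmas below.

**Lemma 1.** *(a) For every $x$,*
$$\|s(x)-s^*(P,h)\|_P\le\|\nabla\Phi_{P,h}(x)\|/\sqrt\lambda .$$
*(b) Let $P'$ arise from $P$ by deleting $m\le K/16$ uniformly chosen elements, with $|P'|\ge K/2$. For fixed vectors $v_k$,*
$$\mathbb E\|\bar v_{P'}-\bar v_P\|^2\le\frac{8m}{K^3}\sum_{k\in P}\|v_k\|^2 .$$
*If $v$ is the difference of the tables of two fixed states $s,\tilde s$, this is at most $\theta^2\lambda\|s-\tilde s\|_P^2$.*

*Proof.* See Appendix A. □

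Call an execution of Pass or Scrub *fresh* if:

- its inputs $(P,h,s)$ are fixed;
- the places in its groups are filled by a uniformly random injection into $P$;
- the set $P_{\rm out}$ of elements of $P$ outside its groups has size at least $15K/16$.

**Lemma 2.** *A fresh execution of Pass satisfies*
$$\big[\|\mathrm{Pass}(P,h,s)-s^*(P,h)\|_{P_{\rm out}}\big]_2\le\theta\,\|s-s^*(P,h)\|_P .$$

*Proof.* See Appendix B. □

Define $\mathrm{Ideal}_j$ by the recursion of Algorithm 2, with the base case replaced by the exact solution $\mathrm{Ideal}_0(P,h,s)=s^*(P,h)$. This map is used only in the analysis. It depends on the *set* of losses in each group, but not on the order within any group.

**Lemma 3.** *Let $0\le j\le J$ and $r=\|s-s^*(P,h)\|_P$. For a fresh execution, with the same groups in both maps,*
$$\big[\|\mathrm{Ideal}_j(P,h,s)-s^*(P,h)\|_{P_{\rm out}}\big]_2\le3\theta r, \tag{2}$$
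$$\big[\|\mathrm{Scrub}_j(P,h,s)-\mathrm{Ideal}_j(P,h,s)\|_{P_{\rm out}}\big]_2\le\theta(8\theta)^jr. \tag{3}$$
*For $j=J$, the right side of (3) is at most $2^{-J^2}r$.*

*Proof.* See Appendix C. □

Inequality (2) provides progress. Inequality (3) makes the dependence on the order small enough for the noise in Algorithm 3 to hide it. Together they give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. On every schedule with concurrency at most $C$, the method of Section II-C stops after*
$$2^{O(\sqrt{\log\Lambda})}\left(1+\sqrt{\frac\kappa K}+\frac{C\sqrt\kappa}K\right)\log\frac1{\varepsilon\delta} \tag{4}$$
*frames, where the implied constant is universal. Its output satisfies $\|w-w^*\|\le\varepsilon D$ with probability at least $1-\delta$ over the placement and the server's coins.*

*Proof.* See Appendix D. □

**Remark 1.** The schedule need not be periodic, stationary or mixing. The leading factor in (4) is $\Lambda^{o(1)}$. It is $K^{o(1)}$ when $d$, $\kappa$, $1/\delta$ and $\log(1/\varepsilon)$ are polynomial in $K$. In that regime, if $C\le\sqrt K$ and $\kappa\ge K$, one frame is worth $K^{1/2-o(1)}$ iterations of Nesterov's method.

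## IV. Optimal Device Scheduling and Model Pruning

### A. Lower Bounds

Put $\varepsilon_0=1/(8\sqrt{KI})$. An algorithm *succeeds in $T$ rounds* if, on every instance satisfying Assumption 1, it attains $\|w-w^*\|\le\varepsilon_0D$ with probability greater than $1/2$. It may be randomized, know the entire schedule, and query arbitrary points.

For $I=2$ and $C$ dividing $K$, define the *$C$-cohort schedule* as follows. The devices form cohorts of size $C$, which are served cyclically with one upload per round. The members of a cohort first upload region 1 in turn, and then region 2 in turn.

**Theorem 2.** *There are a universal constant $c>0$ and a universal polynomial $p$ with the following property. Suppose that every region has dimension at least $p(K,I,T,\kappa)$ and that some algorithm succeeds in $T$ rounds on a fixed schedule. Under Assumption 2:*

*(a) every device uploads every region at least $c(1+\sqrt{\kappa/K})$ times;*

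*(b) $T\ge c\sqrt\kappa$;*

*(c) on the $C$-cohort schedule, $T\ge cC\sqrt\kappa$.*

*If the placement is instead part of the worst-case instance, then:*

*(d) round-robin with one whole gradient per round and even $K$ requires $T\ge cK\sqrt\kappa$.*

*Proof.* See Appendix E. □

Part (d) shows that Assumption 2 cannot simply be dropped from Theorem 1.

The hard distributions for (a) and (b) do not depend on the schedule. Hence the bounds on $T$ derived from them below also apply to random schedules that ignore the data.

In what follows, a bound is *tight* if it is matched up to the factor $2^{O(\sqrt{\log\Lambda})}\log(1/\varepsilon)$, for $\varepsilon\le\varepsilon_0$, $\delta=1/4$ and the dimensions of Theorem 2.

### B. Optimality of Oldest-First Scheduling

**Corollary 1.** *Let Assumption 1 hold. Suppose that any $R\le K$ devices can upload whole gradients in each round. Schedule the $R$ oldest devices, breaking all ties by one random labelling drawn in advance. Then, for every assignment of losses to devices,*
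$$2^{O(\sqrt{\log\Lambda})}\left(\frac KR+\frac{\sqrt{K\kappa}}R+\sqrt\kappa\right)\log\frac1{\varepsilon\delta}$$
*rounds suffice. This is tight among all data-independent schedules with $R$ RBs.*

*Proof.* Name the devices by their random labels. The schedule is then deterministic and the placement is uniform. Within a frame, unserved devices are older than served ones, so a frame lasts at most $\lceil K/R\rceil$ rounds. Apply Theorem 1 with $C=R$. Conversely, Theorem 2(a) gives $RT\ge c(K+\sqrt{K\kappa})$, and (b) gives the last term. □

For $R=1$, this is the single-shuffle result. In that case, the lower bound of [7] shows that even data-adaptive sampling cannot do essentially better.

Now let device $k$ be able to upload only $I_k$ regions per round, so that a sweep takes $\ell_k=\lceil I/I_k\rceil$ rounds. Consider the policy that gives each free RB to the device that has waited longest, and lets that device keep it until its sweep closes.

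**Corollary 2.** *Let Assumptions 1 and 2 hold, let all devices be reachable, and let $R\le\sqrt K$. Under this policy,*
$$2^{O(\sqrt{\log\Lambda})}\Big(\frac1R\sum_k\ell_k+\max_k\ell_k\Big)\Big(1+\sqrt{\frac\kappa K}\Big)\log\frac1{\varepsilon\delta}$$
*rounds suffice. This is tight among all data-independent choices of devices, regions and RBs.*

*Proof.* The concurrency is at most $R$. While a device waits, all RBs are busy, and each other device works on at most one sweep. The wait is therefore at most $\sum_k\ell_k/R$, and a frame lasts at most $\sum_k\ell_k/R+2\max_k\ell_k$ rounds. Apply Theorem 1.

Conversely, by Theorem 2(a), device $k$ must be scheduled in at least $c(1+\sqrt{\kappa/K})\ell_k/2$ rounds. Each of these counts is at most $T$, and their sum is at most $RT$. □

### C. Age Does Not Determine the Learning Time

After its first period, every cohort schedule has the age multiset $\{0,1,\dots,2K-1\}$. This is minimal when one entry is refreshed per round, since the ages of refreshed entries are distinct. The squared-age objective of [1] therefore rates all cohort schedules as optimal.

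**Corollary 3.** *Under Assumptions 1 and 2, the optimal number of rounds on the $C$-cohort schedule is $K+\sqrt{K\kappa}+C\sqrt\kappa$, in the tight sense above.*

*Proof.* A frame has $2K$ rounds and the concurrency is $C$. Combine Theorem 1 with Theorem 2(a) and (c). □

**Remark 2.** For $\kappa\ge K$, these expressions for $C=1$ and $C=K$ differ by a factor of order $\sqrt K$. Thus the tie-breaking in an age-based rule matters. It should let a few devices finish their sweeps before many others begin.

## V. Conclusion

For smooth convex local losses with a strongly convex average, one random placement gives nearly all the benefit of independent sampling. Oldest-first scheduling of reachable devices is consequently optimal up to a subpolynomial factor. With partial uploads, the number of simultaneously open sweeps matters in addition to age.

Theorem 1 is a complexity result. Its constants rule out a gain at practical network sizes, and we report no simulations. We have not determined whether the factor $2^{O(\sqrt{\log\Lambda})}$ can be made polylogarithmic or independent of the dimension. We also do not claim that (4) is tight on every individual schedule.

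## Appendix

### A. Proof of Lemma 1

(a) Let $x^*$ minimize $\Phi_{P,h}$. Cocoercivity of each $\nabla f_k$ and $|P|\le K$ give
$$\|s(x)-s(x^*)\|_P^2\le\langle\nabla\Phi_{P,h}(x),x-x^*\rangle\le\|\nabla\Phi_{P,h}(x)\|\,\frac{\|s(x)-s(x^*)\|_P}{\sqrt\lambda}.$$

(b) The case $m=0$ is trivial. Otherwise, the variance formula for sampling without replacement gives
$$\mathbb E\|\bar v_{P'}-\bar v_P\|^2=\frac{m}{|P'|\,(|P|-1)\,|P|}\sum_{k\in P}\|v_k-\bar v_P\|^2 .$$
Each factor in the denominator is at least $K/2$. For a difference of tables, $\sum_P\|v_k\|^2\le LK\|s-\tilde s\|_P^2$. Finally,
$$8mL/K^2\le L/(2K)\le192L/n^2=\theta^2\lambda. \qquad\square$$

### B. Proof of Lemma 2

Let $x^*$ minimize $\Phi_{P,h}$, and put $r=\|s-s(x^*)\|_P$. Define
$$\varphi_k(x)=f_k(x)-f_k(x^*)-\langle\nabla f_k(x^*),x-x^*\rangle\ge0 .$$
Let $\zeta_k$ be $\nabla f_k(x^*)-\alpha_k$ minus its average over $P$. Then $\bar\zeta_P=0$ and $\sum_P\|\zeta_k\|^2\le LKr^2$. Since $\nabla\Phi_{P,h}(x^*)=0$,
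$$g_t=\frac1b\sum_{k\in B_t}\big(\nabla\varphi_k(y_t)+\zeta_k\big)+\lambda(y_t-x^*).$$

Let $P_t=P\setminus(B_1\cup\dots\cup B_{t-1})$ and
$$\Psi_t(x)=\frac1{|P_t|}\sum_{k\in P_t}\varphi_k(x)+\frac\lambda2\|x-x^*\|^2,\qquad V_t=\frac1{|P_t|}\sum_{k\in P_t}\|\nabla\varphi_k(y_t)\|^2 .$$
Each $\Psi_t$ is convex and $2L$-smooth, with minimum $0$ at $x^*$. For $t\ge2$, nonnegativity of the $\varphi_k$ gives $\Psi_t\le\omega_t\Psi_{t-1}$, where $\omega_t=|P_{t-1}|/|P_t|$. Put $\omega_1=1$.

*The gradient error.* Let $e_t=g_t-\nabla\Psi_t(y_t)$ and $\beta_t=\bar\zeta_{P_t}$. Given the earlier batches, $B_t$ is a uniform $b$-subset of $P_t$. Denote this conditional expectation by $\mathbb E_t$. Then
$$\mathbb E_te_t=\beta_t,\qquad \mathbb E_t\|e_t\|^2\le\|\beta_t\|^2+\frac2b(V_t+2Lr^2),\qquad \mathbb E\|\beta_t\|^2\le\frac{8nbLr^2}{K^2}. \tag{5}$$
The last bound is Lemma 1(b).

*One step.* Put $\Delta_t=z_t-z_{t-1}$. We have $x_t-y_t=a_t\Delta_t/A_t$ and $La_t^2/A_t\le1/4$. Smoothness and convexity give
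$$A_t\Psi_t(x_t)\le A_{t-1}\Psi_t(x_{t-1})+a_t\big(\Psi_t(y_t)+\langle\nabla\Psi_t(y_t),z_t-y_t\rangle\big)+\tfrac14\|\Delta_t\|^2 .$$
We also have
$$\Psi_t(y_t)+\langle\nabla\Psi_t(y_t),x^*-y_t\rangle\le-V_t/(2L),$$
$$a_t\langle g_t,z_t-x^*\rangle=\tfrac12\|z_{t-1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2-\tfrac12\|\Delta_t\|^2,$$
$$-a_t\langle e_t,\Delta_t\rangle\le a_t^2\|e_t\|^2+\tfrac14\|\Delta_t\|^2 .$$
The first of these is the standard lower bound on the Bregman divergence of a smooth convex function, applied to each $\varphi_k$.

Define $W_t=A_t\Psi_t(x_t)+\frac12\|z_t-x^*\|^2$ and $W_0=\frac12\|x_0-x^*\|^2$. The four relations combine to give
$$W_t\le\omega_tW_{t-1}-\frac{a_tV_t}{2L}+a_t^2\|e_t\|^2-a_t\langle e_t,z_{t-1}-x^*\rangle .$$

*Summation.* Take expectations and use (5). The terms in $V_t$ have a nonpositive sum, because $t\le n\le b$. The bias term satisfies
$$-a_t\langle\beta_t,z_{t-1}-x^*\rangle\le W_{t-1}/n+na_t^2\|\beta_t\|^2/2 .$$
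Since $nb\le K/16$, we have $(1+n/2)\,8nb/K^2\le12n^2b/K^2\le1/b$. Therefore
$$\mathbb EW_t\le(\omega_t+1/n)\,\mathbb EW_{t-1}+5a_t^2Lr^2/b .$$
The product of the factors $\omega_t+1/n$ is at most $2e<6$. Moreover, $W_0\le r^2/(2\lambda)$, $\sum_ta_t^2\le nA_n/(8L)$ and $A_n\ge n^2/(16L)$. It follows that
$$\mathbb E\Psi_n(x_n)\le\Big(\frac{48L}{\lambda n^2}+\frac{4n}b\Big)r^2=\frac{\theta^2r^2}2 .$$
Finally, $P_{\rm out}\subset P_n$ and $\|\nabla\varphi_k\|^2\le2L\varphi_k$. Hence $\|s(x_n)-s(x^*)\|_{P_{\rm out}}^2\le2\Psi_n(x_n)$. □

### C. Proof of Lemma 3

In a fresh execution at level $j+1$, the first recursive call is fresh, and its output set is $P'$. Conditionally on the contents of its groups, the inputs of the second call are fixed, and that call is fresh in $P'$. We may therefore apply a level-$j$ bound conditionally and then use Minkowski's inequality.

*Step 1: the ideal map is Lipschitz.* For two inputs $(h,s)$ and $(\tilde h,\tilde s)$, put $H=\|h-\tilde h\|/\sqrt\lambda$ and $E=\|s-\tilde s\|_P$. We claim that, with common groups,
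$$\big[\|\mathrm{Ideal}_j(P,h,s)-\mathrm{Ideal}_j(P,\tilde h,\tilde s)\|_{P_{\rm out}}\big]_2\le p_jH+q_jE, \tag{6}$$
where
$$p_0=1,\qquad q_0=0,\qquad p_{j+1}=p_j(1+q_j),\qquad q_{j+1}=\theta p_j+q_j^2 .$$

For $j=0$, this is Lemma 1(a). At level $j+1$, let $H'$ and $E'$ be the corresponding differences between the inputs of the second calls. Lemma 1(b) gives $[H']_2\le H+\theta E$. Induction gives $[E']_2\le p_jH+q_jE$. Applying the induction hypothesis to the second calls bounds the left side of (6) by
$$p_j(H+\theta E)+q_j(p_jH+q_jE)=p_{j+1}H+q_{j+1}E .$$

Since $\theta\le1/(9J)$, a further induction gives, for $j\le J$,
$$p_j\le(1+3\theta)^j\le2,\qquad q_j\le2\theta+9\theta^2\le3\theta .$$

*Step 2: proof of (2).* Write $s^*=s^*(P,h)=(x^*,\alpha^*)$. By the definition of $h'$,
$$\nabla\Phi_{P',h'}(x^*)=\overline{(\alpha^*-\alpha)}_{P'}-\overline{(\alpha^*-\alpha)}_P . \tag{7}$$
If $s=s^*$, this vanishes, so $(P',h')$ has the same solution as $(P,h)$. By induction, $\mathrm{Ideal}_j(P,h,s^*)=s^*$. Now (6) with $\tilde h=h$ and $\tilde s=s^*$ gives (2).

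*Step 3: proof of (3).* Put $\epsilon_j=\theta(8\theta)^j\le\theta$. The case $j=0$ is Lemma 2. For the induction step, let
$$\hat s=\mathrm{Scrub}_j(P,h,s),\qquad \check s=\mathrm{Ideal}_j(P,h,s).$$
By (7) and both parts of Lemma 1, $[\|s^*-s^*(P',h')\|_{P'}]_2\le\theta r$. Together with (2) and the induction hypothesis, this gives
$$\big[\|\hat s-s^*(P',h')\|_{P'}\big]_2\le(\epsilon_j+3\theta+\theta)r\le5\theta r .$$
The difference between the two outputs at level $j+1$ is
$$\big(\mathrm{Scrub}_j(P',h',\hat s)-\mathrm{Ideal}_j(P',h',\hat s)\big)+\big(\mathrm{Ideal}_j(P',h',\hat s)-\mathrm{Ideal}_j(P',h',\check s)\big).$$
By induction, the first term contributes at most $\epsilon_j\cdot5\theta r$. By (6) with $H=0$, the second contributes at most $3\theta\cdot\epsilon_jr$. The sum is $\epsilon_{j+1}r$. Finally, $8\theta\le2^{-J}$ gives $\epsilon_J\le2^{-J^2}$. □

### D. Proof of Theorem 1

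If $n<14/\theta$, then $\rho=O(2^{3J})$. Nesterov's method uses $O(\sqrt\kappa S)=O(2^{3J}\sqrt\kappa S/\rho)$ frames, which is within (4). Assume from now on that $n\ge14/\theta$.

*Step 1: the number of frames.* Algorithm 3 uses $SN(1+Q(2^{J+1}+1))$ frames. Here $Q=O(\log\Lambda)$ and
$$N=O\big(1+\sqrt\kappa/(\theta n)\big)=O\big(1+2^{3J}\sqrt\kappa/\rho\big).$$
This gives (4).

*Step 2: a reference process.* Number all cycles consecutively. In cycle $m$, let $\mathcal G_m$ be the sequence of groups of physical devices. Let $\mathcal H_m=\pi(\mathcal G_m)$ be the corresponding sequence of unordered sets of losses. Call $Z_m=(\mathcal H_m,x_m^+)$ the *record* of the cycle.

With tables indexed by losses, the input $(h,s)$ of cycle $m$ is a function of the earlier records $Z_{<m}$ alone. The point $\hat x_m$ returned by Scrub is a function of $(Z_{<m},\mathcal G_m,\pi)$. The point $\check x_m$ of $\mathrm{Ideal}_J([K],h,s)$ is a function of $(Z_{<m},\mathcal H_m)$.

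The *reference process* is Algorithm 3 with $x_m^+$ drawn from $\mathcal N(\check x_m,\nu^2\mathrm{Id})$ instead. Given $\pi$ and the past, $\mathcal H_m$ is uniform, because $\mathcal G_m$ is drawn afresh. The law of the reference records given $\pi$ therefore does not depend on $\pi$.

In addition, $\mathcal G_m$ is independent of $(\pi,Z_{<m})$. So in the reference process, $\pi$ is uniform given $(Z_{<m},\mathcal G_m)$. Consequently, *every cycle is fresh given the earlier records*, and Lemma 3 applies to it.

*Step 3: the reference process computes proximal points.* Let $r$ and $r^+$ be the values of $\|s-s^*([K],h)\|_{[K]}$ before and after a cycle. Three terms contribute to $[r^+]_2$:

- The ideal state, restricted to the losses outside $U$, contributes at most $3\theta[r]_2$ by (2).
- The noise contributes at most $\nu\sqrt{d(L+\lambda)}$ by smoothness.
- The retained entries contribute at most $[r]_2/4$, since each loss lies in $U$ with probability at most $1/16$.

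Hence
$$[r^+]_2\le\tfrac12[r]_2+\sqrt\lambda\,D_\sigma/(8N^2). \tag{8}$$

Let $\operatorname{prox}(c)$ minimize $F(x)+\frac\lambda2\|x-c\|^2$. It solves the subproblem $([K],-\lambda c)$. Before the first cycle for a center $c$,
$$r\le\sqrt\lambda\,\chi\|c-\operatorname{prox}(c)\|\le\sqrt\lambda\,\chi\|c-w^*\|.$$
Suppose that $[\|c_{i-1}-w^*\|]_2\le ND_\sigma$, and put $\xi_i=\|u_i-\operatorname{prox}(c_{i-1})\|$. Then (8) and the choice of $Q$ give
$$[r]_2\le2\sqrt\lambda\,\chi ND_\sigma\ \text{ in all $Q$ cycles},\qquad [\xi_i]_2\le D_\sigma/(2N^2). \tag{9}$$

*Step 4: the reference process converges.* The Moreau envelope $M(c)=\min_x\{F(x)+\frac\lambda2\|x-c\|^2\}$ is $\lambda$-smooth and $\frac{\lambda\mu}{\lambda+\mu}$-strongly convex. Its minimizer is $w^*$, and $c-\nabla M(c)/\lambda=\operatorname{prox}(c)$.

We use [20, Proposition 2]. It applies to any convex $\lambda$-smooth $M$, with the extrapolation of Algorithm 3 and gradient steps computed with errors of norm $\xi_i$. It states that
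$$M(u_i)-M(w^*)\le\frac{2\lambda}{(i+1)^2}\Big(\|u_0-w^*\|+2\sum_{l\le i}l\xi_l\Big)^2 .$$
This holds for every realization. Strong convexity and the choice of $N$ give
$$\|u_i-w^*\|\le\frac N{4(i+1)}\Big(\|u_0-w^*\|+2\sum_{l\le i}l\xi_l\Big).$$

Suppose that $[\|u_0-w^*\|]_2\le D_\sigma$. Then (9) holds for the first center. If it holds for the first $i$ centers, then
$$[\|u_i-w^*\|]_2\le\frac{ND_\sigma}{2(i+1)},$$
$$[\|c_i-w^*\|]_2\le2[\|u_i-w^*\|]_2+[\|u_{i-1}-w^*\|]_2\le ND_\sigma .$$
So (9) holds throughout the stage, and $[\|u_N-w^*\|]_2\le D_\sigma/2$. By induction over the stages and Markov's inequality, the reference process fails with probability at most $4^{-S}/\varepsilon^2\le\delta/2$.

*Step 5: coupling.* Run the real and reference processes with the same $\pi$ and the same $\mathcal G_m$. While their records agree, couple their Gaussian draws maximally. The total variation distance between the two Gaussians is at most $\|\hat x_m-\check x_m\|/(2\nu)$. By (3) and (9), the probability that the first disagreement occurs in cycle $m$ is at most
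$$\frac{\mathbb E_{\rm ref}\|\hat x_m-\check x_m\|}{2\nu}\le\frac{2^{-J^2}\cdot2\chi ND_\sigma}{2\nu}=8\cdot2^{-J^2}\chi^2N^3\sqrt d .$$
There are $SNQ$ cycles. We have $N\le13\sqrt\kappa$, $\chi^2\le K$ and $Q\le NK$. Since $2^{J^2}\ge2^{24}\Lambda^3$, the probability of any disagreement is at most
$$8\cdot13^5\cdot2^{-J^2}K^2\kappa^{5/2}S\sqrt d\le\delta/2 .$$
Adding the failure probability from Step 4 completes the proof. □

### E. Proof of Theorem 2

We take $w_0=0$ and construct random instances on which the algorithm fails with probability at least $1/2$. Averaging then gives a fixed instance with this property.

*Step 1: every entry must be uploaded.* Choose orthonormal vectors $e_{j,i}$, with $e_{j,i}$ in region $i$, and independent uniform signs $\varsigma_{j,i}$. Put
$$F_j(x)=\frac\mu2\|x\|^2-K\mu\sum_i\varsigma_{j,i}\langle e_{j,i},x\rangle,\qquad D=\sqrt{KI}.$$
Then $w^*=\sum_{j,i}\varsigma_{j,i}e_{j,i}$. If some device never uploads some region, one sign is never observed. The error is then at least $1>\varepsilon_0D$ with probability at least $1/2$.

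For small $c$, this proves each claim whenever the chain length $m$ defined below is bounded by a constant. We may therefore assume $m\ge4$.

*Step 2: a chain.* For a weight $\gamma\le L/10$, put $m=\lfloor\frac12\sqrt{\gamma/\mu}\rfloor$ and $\eta=1/(100\kappa^2)$. Take $m$ disjoint coordinate blocks of dimension $d'$. Let $v_l$ be independent uniform unit vectors, one in each block.

For $x$ in the sum of these blocks, put $u_0=1$, $u_l=\langle v_l,x\rangle$ and $\varrho(x)=\sqrt{1+\|x\|^2}$. Define
$$H_\eta(x)=\frac12\sum_{l=1}^m\psi_l(x)^2,\qquad \psi_l(x)=\big(u_{l-1}-u_l-\eta\varrho(x)\big)_+ .$$
The gradient of $H_\eta$ is locally Lipschitz. Almost everywhere, its Hessian equals a positive semidefinite matrix of norm at most $(2+\eta\sqrt m)^2\le5$, minus $\eta(\sum_l\psi_l)\nabla^2\varrho$. Since $\sum_l\psi_l\le3\sqrt m\,\varrho$ and $0\preceq\nabla^2\varrho\preceq\mathrm{Id}/\varrho$,
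$$-3\eta\sqrt m\,\mathrm{Id}\preceq\nabla^2H_\eta\preceq5\,\mathrm{Id}.$$
Thus $\frac L{10}H_\eta+\mu\|x\|^2$ is $L$-smooth and $\mu$-strongly convex. The same holds if only some terms of $H_\eta$ are kept, or if $H_\eta$ is replaced by a sum of chains on disjoint blocks.

Let $x^\circ$ minimize $\gamma H_0+\mu\|x\|^2$. It lies in the span of the $v_l$. Clipping its coordinates to $[0,1]$ cannot increase the objective, so they lie in $[0,1]$. Summing the stationarity conditions gives
$$\gamma(u_{l-1}-u_l)_+=2\mu\sum_{l'\ge l}u_{l'}\le2\mu m .$$
Hence all coordinates $u_l$ of $x^\circ$ lie in $[1/2,1]$.

Let $x^*$ minimize $\gamma H_\eta+\mu\|x\|^2$. We have
$$\|\nabla H_\eta(x^\circ)-\nabla H_0(x^\circ)\|\le5\eta\sqrt m\,\varrho(x^\circ)\le8\eta m .$$
By strong convexity, $\|x^*-x^\circ\|\le0.01\sqrt m$.

Suppose that $|\langle v_l,x\rangle|\le\eta\|x\|/2$ for all $l>m/2$. We claim that
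$$\|x-x^*\|>\sqrt m/4. \tag{10}$$
Otherwise $\|x\|\le2\sqrt m$, so these coordinates have magnitude at most $0.01$. That gives $\|x-x^\circ\|\ge0.49\sqrt{m/2}>0.26\sqrt m$, a contradiction.

We use at most $KI$ chains and set $D=2\sqrt{KIm}$. Then (10) on any one chain is a failure.

*Step 3: hiding the chain.* Given the placement, assign to each $v_l$ a deterministic *release time*. A gradient of $H_\eta$ is a linear combination of $x$ and the $v_l$. Its coefficients depend only on $x$ and the inner products $u_l$.

Consider an auxiliary experiment in which replies use these coefficients, but every unreleased $v_l$ in the linear combination is replaced by zero. Before its release, $v_l$ affects this experiment only through its inner products with the queries.

There are at most $q=KT+1$ queries, counting the output. Apply Gram–Schmidt to their components in the block of $v_l$. By rotational invariance, the projection of $v_l$ onto the span of the components submitted before its release has expected squared norm at most $q/d'$.

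Choose $d'\ge8KImq/\eta^2$, which is polynomial in $K,I,T,\kappa$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$|\langle v_l,x\rangle|\le\eta\|x\|/2\quad\text{for every $l$ and every query $x$ submitted before $v_l$ is released.} \tag{11}$$
On this event, $\psi_l(x)=0$ whenever $v_{l-1}$ and $v_l$ are both unreleased when $x$ is submitted.

For each release rule below, (11) implies that no true reply contains an unreleased vector. The true and auxiliary experiments then coincide. By (10), success requires more than $m/2$ releases in every chain.

*Step 4: the four instances.*

(a) Give each loss $j$ its own chain $H^{j,i}$ inside each region $i$. Put $F_j=\frac L{10}\sum_iH^{j,i}+\mu\|x\|^2$, so that $\gamma=L/(10K)$. Release the $l$-th vector of $H^{j,i}$ just after the $l$-th query for loss $j$ and region $i$ is submitted, and before it is answered. Terms beyond the $l$-th vanish in that reply. Hence each entry needs more than $m/2=\Omega(\sqrt{\kappa/K})$ uploads.

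(b) Let every loss equal $\frac L{10}H_\eta+\mu\|x\|^2$, so that $\gamma=L/10$. Release $v_l$ just after the queries of round $l$ are submitted. The same argument gives $T>m/2=\Omega(\sqrt\kappa)$.

(c) Use the losses of (b), with the odd blocks in region 1 and the even blocks in region 2. The schedule consists of phases of $C$ rounds that alternate between the regions. Release $v_l$ at the start of phase $l$. During that phase, terms beyond the $(l+1)$-st vanish, and $v_{l+1}$ lies in the region that is not uploaded. Thus $\lceil T/C\rceil>m/2$, and $T=\Omega(C\sqrt\kappa)$.

(d) Give the devices in the first half of the order the odd terms of $\frac L{10}H_\eta$, and give the others the even terms. Add $\mu\|x\|^2$ to every loss. Then $\gamma=L/20$. Release $v_l$ at the start of the $l$-th half-period. The devices served in it do not hold term $l+1$, and all later terms vanish. Thus $\lceil2T/K\rceil>m/2$, and $T=\Omega(K\sqrt\kappa)$. □
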